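\documentclass[10pt, a4paper]{amsart}
\usepackage{amsmath, amsfonts, amssymb, mathtools, url}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sat}{sat}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Nz}{\mathbb{N}_{0}}
\newcommand{\Let}{\coloneqq}
\newcommand{\EE}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\FF}{\mathfrak F}
\newcommand{\LL}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}
\newcommand{\abs}[1]{\lvert{#1}\rvert}
\newcommand{\norm}[1]{\lVert{#1}\rVert}

\title[Bounded controls and sign measurements]{On mean-square boundedness of stochastic linear systems with bounded controls and sign measurements of the output}
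\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show that every known stabilizable and detectable linear system of spectral radius one can be kept mean-square bounded by arbitrarily small controls that are computed from only the \emph{signs} of its noisy outputs. It suffices that the process noise be conditionally centered and that both noises have bounded conditional moments of some order greater than $2\nu+1$, where $\nu$ is the size of the largest Jordan block on the unit circle. In this class of noises the order $2\nu+1$ is not enough, even if the state is measured exactly.
\end{abstract}

\maketitle

\section{Introduction and Results}

We study the plant
\begin{equation}
\label{e:sys}
x_{t+1} = Ax_t + Bu_t + w_t,\qquad y_t = \sgn(Cx_t+v_t),\qquad t\in\Nz,\tag{$\ast$}
\end{equation}
with state $x_t\in\R^d$, control $u_t\in\R^m$, process noise $w_t$ and measurement noise $v_t$. The sign is taken componentwise, with $\sgn(0)=1$, so each output is read by a single fixed comparator. The controller knows $A$, $B$ and $C$, but not the deterministic initial state $x_0$. A \emph{policy} gives $u_t$ as a function of $y_0,\ldots,y_t$, and is required to satisfy $\norm{u_t}\le U_{\max}$.

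The question is which plants can be kept mean-square bounded in this way. The sensor is prescribed and carries no information about magnitude, the actuator is weak, and the noise is unbounded. We prove that the comparators cost nothing: the conditions on $(A,B)$ and on the order of the noise moments are those needed under exact measurement of the state, and nothing but detectability is asked of $C$.

Our starting point is the work of Chatterjee, Hokayem, Ramponi and Lygeros \cite{CHRL11}, who sought the coarsest fixed quantizers that permit mean-square boundedness under bounded controls. They treat Lyapunov stable $A$ and sufficiently large $U_{\max}$, and design a quantizer that reports the direction of the whole state with an error below $\pi/4$. For exact state measurements see \cite{RCMHL10}, and \cite{CRHL12}, where $U_{\max}$ is arbitrary. In the absence of noise, each of our two constraints is well understood on its own. Bounded controls and linear outputs suffice under Assumption~\ref{a:basic} below \cite{YSS97}. Saturated outputs and unconstrained controls suffice for controllable and observable continuous-time plants \cite{Kre96,GSW10}; there the input is allowed to grow until it drives the output out of saturation. Stable plants with bounded outputs are also treated in \cite{KA04}. Unbounded noise is handled in \cite{NE04,Yuk10,KPRS22} by adaptive quantizers and unbounded controls, and the recent single-bit localization results of \cite{YLM26} concern plants without disturbances. We know of no earlier result for general plants with bounded controls and sign or saturated outputs, with or without noise.

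\begin{assumption}
\label{a:basic}
\mbox{}
\begin{itemize}[label=$\circ$, leftmargin=*]
\item The spectral radius of $A$ is at most $1$.
\item The pair $(A,B)$ is stabilizable.
\item The pair $(A,C)$ is detectable.\hfill$\diamondsuit$
\end{itemize}
\end{assumption}

Let $\nu$ be the largest size of a Jordan block of $A$ whose eigenvalue has modulus $1$. A Schur stable plant needs no control, so under Assumption~\ref{a:basic} we always take $\nu\ge1$. We say that the noise has \emph{order} $\mu$ and \emph{bias at most} $\eps$ if there are a filtration $(\FF_t)_{t\in\Nz}$ and a constant $C_\mu<\infty$ such that, for all $t$, the vectors $w_t$ and $v_t$ are $\FF_{t+1}$-measurable and
\[
\EE\bigl[\norm{w_t}^\mu+\norm{v_t}^\mu\,\big|\,\FF_t\bigr]\le C_\mu,\qquad \bigl\lVert\EE[w_t\mid\FF_t]\bigr\rVert\le\eps .
\]
The noise in \cite{CHRL11} has order $4$ and bias $0$. The main result is as follows.

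\begin{theorem}
\label{t:main}
Let Assumption~\ref{a:basic} hold and let $U_{\max}>0$. There are a number $\eps>0$ and a policy with finitely many control values, both depending only on $(A,B,C,U_{\max})$, with the following property. If $p\ge2$, and the noise has order $\mu>\nu p+1$ and bias at most $\eps$, then
\[
\sup_{t\in\Nz}\EE\bigl[\norm{x_t}^p\bigr]<\infty\qquad\text{for every }x_0\in\R^d.
\]
\end{theorem}

The policy uses an unbounded amount of memory. The next theorem shows that this is unavoidable, as are Assumption~\ref{a:basic} and the condition on $\mu$.

\begin{theorem}
\label{t:sharp}
Let $U_{\max}<\infty$.
\begin{enumerate}[label={\rm \alph*)}, leftmargin=2em]
\item If Assumption~\ref{a:basic} fails, $v_t=0$, and the $w_t$ are independent standard Gaussian vectors, then no policy makes \eqref{e:sys} mean-square bounded.
\item If Assumption~\ref{a:basic} holds and $p\ge2$, there are independent mean-zero $w_t$ with $\sup_t\EE[\norm{w_t}^{\nu p+1}]<\infty$ such that $\sup_t\EE[\norm{x_t}^p]=\infty$ under every policy, even if $u_t$ may depend on $x_0,\ldots,x_t$.
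\item For the noiseless triple integrator whose output is the sign of its position, every time-invariant controller with finitely many internal states leaves some trajectory unbounded.
\end{enumerate}
\end{theorem}

Without noise the construction gives global stabilization under simultaneous actuator and sensor saturation. Here $\sat$ clips each component to $[-1,1]$.

\begin{corollary}
\label{c:det}
Let Assumption~\ref{a:basic} hold. If $w_t=0$ and $v_t=0$ for all $t$, then for each $U_{\max}>0$ some policy achieves $x_t\to0$ from every $x_0$. For the plant $x_{t+1}=Ax_t+B\sat(u_t)$, $y_t=\sat(Cx_t)$, there is a dynamic output feedback, started from a fixed internal state, under which $x_t\to0$ from every $x_0$, and $\sup_t\norm{x_t}\to0$ as $x_0\to0$.
\end{corollary}

The policy of Theorem~\ref{t:main} does not use the law or the size of the noise, and under independent, identically distributed centered Gaussian noise it bounds all moments at once. Since $v_t$ may be biased and may depend on the state, unknown thresholds, dead zones and hysteresis are allowed. In particular, each comparator may be replaced by any nonconstant monotone sensor. If the eigenvalues of $A$ on the unit circle have geometric multiplicity one, almost every row vector $C$ gives a detectable pair, and so almost every hyperplane defines an adequate two-bin quantizer.

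The policy makes the outputs oscillate and treats each change of sign as a measurement. The use of the control to extract information from a fixed sensor goes back to \cite{Del90,Kre96}, and threshold crossings serve as samples in \cite{WLYGX11}. Our rule for changing scale is modeled on zooming \cite{BL00,KPRS22}, with time in place of the range of the quantizer. The new difficulty is that, with bounded controls, a Jordan chain of length $n$ needs a time of order $Y^{1/n}$ to move a distance $Y$. In the time needed to move a short chain, the noise in a long chain grows enough to hide it. We therefore run all chains at comparable amplitudes but on different clocks, and recover the slow chains with the help of the crossings forced by the fast ones.

\section{Proof of Theorem \ref{t:main}}

Steps 1--4 are deterministic and construct the policy. Step 5 uses the following consequence of the inequalities of Doob and Burkholder \cite[Chapter 2]{HH80}.

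\begin{proposition}
\label{p:burk}
Let $\mu\ge2$, and let $(m_t)$ be martingale differences in $\R^d$ with $\EE[\norm{m_t}^\mu]\le1$ for all $t$. Then the $L^\mu$ norm of $\max_{k\le n}\norm{m_1+\cdots+m_k}$ is at most $\sqrt n$ times a constant that depends only on $\mu$ and $d$.
\end{proposition}

The letter $c$ denotes positive constants that depend only on $(A,B,C,U_{\max})$ and may change from line to line. They never depend on the parameters $\eta$, $Y$, $T$ and $\eps$ below.

\subsection*{Step 1. Reduction to chains of integrators}
Write $\R^d=V\oplus V_{\rm s}$, where the $A$-invariant subspaces $V$ and $V_{\rm s}$ carry the eigenvalues on and inside the unit circle. Let $\Pi$ be the projection onto $V$ along $V_{\rm s}$, and $A_0\Let A|_V$. Give $V_{\rm s}$ a norm in which $A$ contracts by a factor $\lambda<1$, and let $S_t$ be the norm of $x_t-\Pi x_t$.

The pair $(A_0,\Pi B)$ is reachable and $A_0$ is invertible. Hence there are linear maps $M_j:V\to\R^m$ with $\sum_{j=0}^{d-1}A_0^{-j}\Pi BM_j=I$. Given $\bar u_t\in V$, with $\bar u_t=0$ for $t<0$, we apply the control $u_t\Let\sum_jM_j\bar u_{t-j}$ and define
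\[
\bar x_{t+1}=A_0\bar x_t+\bar u_t+\Pi w_t,\qquad \bar x_0=\Pi x_0 .
\]
For $t\ge s+d$, the input $\bar u_s$ contributes $A_0^{t-1-s}\bar u_s$ to both $\Pi x_t$ and $\bar x_t$. So $\Pi x_t-\bar x_t$ is bounded if the $\bar u_t$ are.

Let $A_0=OJ=JO$ be the real multiplicative Jordan decomposition, with $O$ semisimple and $J$ unipotent. The closure of $\{O^t:t\in\Z\}$ is a compact group. Put $X_t\Let O^{-t}\bar x_t$, $\alpha_t\Let O^{-t-1}\bar u_t$ and $\omega_t\Let O^{-t-1}\Pi w_t$. Then
\begin{equation}
\label{e:red}
X_{t+1}=JX_t+\alpha_t+\omega_t,\qquad y_t=\sgn(CO^tX_t+e_t),
\end{equation}
where $e_t\Let v_t+C(x_t-\bar x_t)$.

We choose a Jordan basis for $J$ that is adapted to the outputs. Let $E\Let\ker(J-I)$ and $F_n\Let E\cap(J-I)^{n-1}V$, so that $E=F_1\supset\cdots\supset F_{\nu+1}=\{0\}$. Let $\LL$ consist of the functionals $C_iO^j$, where $C_i$ is a row of $C$ and $0\le j<d$. The space $E$ is $O$-invariant and $A=O$ on it. A vector of $E$ annihilated by $\LL$ is therefore unobservable, and is zero by detectability. Consequently we can select
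\[
\emptyset=\LL_{\nu+1}\subset\LL_\nu\subset\cdots\subset\LL_1\subset\LL
\]
such that $\LL_n$ restricts to a basis of the dual of $F_n$. Define
\[
E_n\Let\{z\in F_n:\ \ell z=0\text{ for all }\ell\in\LL_{n+1}\}.
\]
Then $F_n=E_n\oplus F_{n+1}$. Take a basis of each $E_n$ and extend each of its vectors to a Jordan chain of length $n$. Together these chains form a basis of $V$. It identifies $X\in V$ with an array of vectors $z_n^j\in E_n$, $1\le n\le\nu$, $0\le j<n$, on which $J$ acts by
\[
z_n^j\longmapsto z_n^j+z_n^{j+1},\qquad\text{where }z_n^n\Let0 .
\]
We call $(z_n^j)_{j<n}$ the \emph{level $n$} of $X$, and $z\Let z_1^0+\cdots+z_\nu^0$ its \emph{position}. Some $E_n$ may be trivial.

Let $\abs{\cdot}$ be the maximum norm in this basis. We scale the basis so that $\abs{\alpha_t}\le1$ for all $t$ implies $\norm{u_t}\le U_{\max}$. All our inputs will satisfy $\abs{\alpha_t}\le 1$, and therefore
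\begin{equation}
\label{e:err}
\norm{e_t}\le\norm{v_t}+c(1+S_t).
\end{equation}
The functionals in $\LL_n$ vanish on $E_1,\ldots,E_{n-1}$ and separate the points of $F_n$. Hence
\begin{equation}
\label{e:tri}
\abs{z_n^0}\le c\max_{\ell\in\LL_n}\abs{\ell z}.
\end{equation}
The \emph{level} of $\ell\in\LL_1$ is the largest $k$ such that $\ell$ does not vanish on $E_k$. Every member of $\LL_n$ has level at least $n$.

Distances to the origin will be measured in units of time by
\[
\rho(X)\Let\max_{n,j}\abs{z_n^j}^{1/(n-j)} .
\]
This function is subadditive, and it satisfies $\rho(X)\le1+\abs X$, $\abs X\le(1+\rho(X))^\nu$ and $\rho(JX)\le\rho(X)+1$. To describe the effect of the noise, let
\[
\Omega_{s,t}\Let\sum_{k=s}^{t-1}J^{t-1-k}\omega_k,\qquad
W(s,h)\Let\max_{s\le a\le b\le s+h}\Bigl\lvert\sum_{k=a}^{b-1}\omega_k\Bigr\rvert .
\]
With $\sigma_k\Let\omega_s+\cdots+\omega_{k-1}$, summation by parts gives $\Omega_{s,t}=\sigma_t+\sum_{k=s+1}^{t-1}J^{t-1-k}(J-I)\sigma_k$. For $h\ge1$ and $s\le t\le s+h$ it follows that
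\begin{align}
\abs{(\Omega_{s,t})_n^j}&\le c\,h^{n-j-1}W(s,h),\label{e:omega}\\
\rho(X_t)&\le\rho(X_s)+2h+\rho(\Omega_{s,t})\le\rho(X_s)+c\bigl(h+W(s,h)\bigr).\label{e:growth}
\end{align}

\subsection*{Step 2. Rounds}
Let $L\ge1$ be a constant, fixed below. For an \emph{amplitude} $Y$, let $\tau_n=\tau_n(Y)$ be the least power of two that is at least $LY^{1/n}$. If $Y$ is large, $2\tau_{n+1}$ divides $\tau_n$. Define
\[
\norm X_{n,Y}\Let Y^{-1}\max_{j<n}\tau_n^j\abs{z_n^j},\qquad \norm X_Y\Let\max_n\norm X_{n,Y}.
\]
We have $\norm{J^kX}_{n,Y}\le(1+1/\tau_n)^k\norm X_{n,Y}$. The factor is less than $3$ for $k\le\tau_n$, and less than $8$ for $k\le2\tau_n$.

\emph{Readings.} Let $\eta\in\,]0,1[$. By compactness, the set $\mathcal T$ of integers $t$ for which $O^t-I$ has operator norm at most $\eta$ has gaps bounded by some $g=g(\eta)$. If $\ell=C_iO^j$ and $t-j\in\mathcal T$, we call the $i$-th component of $y_t$ a \emph{reading} of $\ell$. Now $\abs X\le Y\norm X_Y$ and $\abs{X-z}\le Y\norm X_Y/\tau_\nu$. So, once $\tau_\nu\ge1/\eta$, a reading equals
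\begin{equation}
\label{e:read}
\sgn(\ell z(t)+r_t),\qquad\text{with }\abs{r_t}\le c\eta Y\norm{X_t}_Y+\norm{e_t},
\end{equation}
where $z(t)$ is the position of $X_t$.

\emph{Maneuvers.} Let $f:[0,2]\to E_n$ be smooth and vanish near $0$. Put $F(k)\Let Yf(k/\tau_n)$, and let $\Delta$ be the forward difference. We \emph{execute} $f$ by feeding $\Delta^nF(k)$ to the coordinate $z_n^{n-1}$ for $k=0,\ldots,\tau_n-1$. For large $Y$, the response to this input after $k\le\tau_n$ steps is $z_n^j=\Delta^jF(k)$, and the other levels are unaffected. If $f$ and its first $n$ derivatives are bounded by $R$, then the response has $\norm\cdot_{n,Y}\le R$ and the input has norm at most $R/L$. We use two maneuvers.
\begin{itemize}[label=$\circ$, leftmargin=*]
\item Fix disjoint closed intervals $I_1,\ldots,I_\nu\subset\,]0,1[$, and a smooth $\varphi$ with compact support in $]0,1[$, such that each $I_i$ contains an open interval on which $\varphi=1$ and one on which $\varphi=-1$. Fix $\xi_n\in E_n$ with $\abs{\xi_n}\le1$ and $\ell\xi_n\ne0$ for all $\ell\in\LL_1$ of level $n$. The \emph{probe} is $f\Let R_n\varphi\,\xi_n$. Its response is zero again after $\tau_n$ steps.
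\item Fix a smooth $\chi$ equal to $0$ on $[0,\frac13]$ and to $1$ on $[\frac23,2]$. Given $\hat X$ with $\norm{\hat X}_{n,Y}\le4$, the \emph{correction} for $\hat X$ is $f(\theta)\Let-Y^{-1}\chi(\theta)\sum_{j<n}\binom{\tau_n\theta}{j}\hat z_n^j$. Its response after $\tau_n$ steps is the level $n$ of $-J^{\tau_n}\hat X$.
\end{itemize}
There is a constant $c_0\ge1$, independent of $L$, that bounds $\varphi$, all corrections, and their first $\nu$ derivatives. Set $\Gamma_0\Let4$. For $n=1,\ldots,\nu$ in turn, choose $R_n\ge1$ such that
\begin{equation}
\label{e:R}
R_n\abs{\ell\xi_n}>\abs\ell\,\Gamma_{n-1}+1\quad\text{for all }\ell\in\LL_1\text{ of level }n,
\end{equation}
where $\abs\ell$ is the dual norm, and set $\Gamma_n\Let\Gamma_{n-1}+9+c_0R_n$. Let $\Gamma\Let\Gamma_\nu$ and $L\Let c_0\max_nR_n$. All levels can then execute their maneuvers simultaneously with $\abs{\alpha_t}\le1$.

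\emph{Trajectories.} A \emph{trajectory} on $[s,s']$ is any choice of $X_s,\ldots,X_{s'}$ and of $(\omega_t,e_t)_{s\le t<s'}$ that satisfies \eqref{e:red} with the inputs actually applied and the outputs actually observed. Its \emph{size} is $\max_t\norm{X_t}_Y$. Its \emph{defect} is the largest of the numbers
\[
\norm{e_t}/Y\quad(s\le t<s'),\qquad \norm{\Omega_{a,b}}_{n,Y}\quad(1\le n\le\nu,\ \ s\le a\le b\le s',\ \ b-a\le2\tau_n).
\]

The \emph{round} $(n_0,Y)$ lasts $2\tau_{n_0}$ steps. The levels $n<n_0$ receive no input. Each level $n\ge n_0$ is \emph{active}, and runs consecutive \emph{cycles} of length $2\tau_n$. A cycle of level $n$ that starts at time $s$ proceeds as follows.
\begin{enumerate}[label={\rm(\roman*)}, leftmargin=2.5em]
\item Execute the probe during $[s,s+\tau_n]$.
\item At time $s+\tau_n$ perform the \emph{sign test}: for each $\ell\in\LL_1$ of level $n$ and each $i\le\nu$, check that both signs occur among the readings of $\ell$ at the times in $s+\tau_nI_i$.
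\item Find, by any fixed rule, a trajectory $\hat X$ on $[s,s+\tau_n]$ with size at most $\Gamma$, defect at most $\eta$, and $\norm{\hat X_{s+\tau_n}}_{n,Y}\le4$. This is a finite system of linear inequalities.
\item Execute the correction for $\hat X_{s+\tau_n}$ during $[s+\tau_n,s+2\tau_n]$.
\end{enumerate}
If a sign test is not passed, or (iii) has no solution, the round \emph{fails} and all inputs are zero until its scheduled end. Otherwise it \emph{succeeds}.

\subsection*{Step 3. What a round achieves}
The first lemma says that the changes of sign determine the state. It needs no assumption on how the other levels are being driven.

\begin{lemma}
\label{l:obs}
There is a constant $c_1$ such that the following holds for each $\eta$ and all sufficiently large $Y$. Suppose that a probe of level $n$ on $[s,s+\tau_n]$, and all probes of higher levels in this interval, pass the sign test. Let $X$ and $\hat X$ be trajectories on this interval with sizes at most $M$, where $M\ge1$, and with defects at most $\delta$. Then
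\[
\norm{X_t-\hat X_t}_{n,Y}\le c_1(\eta M+\delta)\qquad\text{for }s\le t\le s+\tau_n .
\]
\end{lemma}

\begin{proof}
Put $\gamma\Let Y(\eta M+\delta)$. Let $\ell\in\LL_n$, and let $k\ge n$ be its level. If $k>n$, the interval $[s,s+\tau_n]$ is a union of cycles of level $k$, and we let $I$ be any one of them. If $k=n$, let $I$ be the whole interval. Let $s_1$ be the left endpoint of $I$.

For each $i\le\nu$ the sign test gives consecutive readings of $\ell$ with opposite signs, at times $t_i<t_i'\le t_i+g$ in $s_1+\tau_kI_i$. Between these times the position of either trajectory changes by at most
\[
\bigl((1+1/\tau_\nu)^g-1\bigr)YM+cg^\nu+Y\delta .
\]
The three terms come from the free motion, the input and the noise. For large $Y$ their sum is at most $2\gamma$. By \eqref{e:read}, therefore, $\abs{\ell z(t_i)}\le c\gamma$ and $\abs{\ell\hat z(t_i)}\le c\gamma$.

The inputs cancel in the difference of the two trajectories:
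\begin{equation}
\label{e:diff}
X_t-\hat X_t=J^{t-s_1}(X_{s_1}-\hat X_{s_1})+\Omega_{s_1,t}-\hat\Omega_{s_1,t}.
\end{equation}
Only the levels $k'\le k$ contribute to $\ell(z(t)-\hat z(t))$, and for these the length of $I$ is at most $2\tau_{k'}$. Hence on $I$ this quantity is within $cY\delta$ of a polynomial in $t$ of degree less than $\nu$. The polynomial is bounded by $c\gamma$ at $t_1,\ldots,t_\nu$, and these points are at least $\tau_k/c$ apart. By Lagrange interpolation it is bounded by $c\gamma$ on $I$.

Since $I$ and $\ell$ were arbitrary, \eqref{e:tri} yields $\abs{z_n^0(t)-\hat z_n^0(t)}\le c\gamma$ on all of $[s,s+\tau_n]$. Now use \eqref{e:diff} with $s_1=s$. It shows that the polynomial
\[
P(h)\Let\sum_{j<n}\binom hj\bigl(z_n^j(s)-\hat z_n^j(s)\bigr)
\]
is bounded by $c\gamma$ at $h=0,\ldots,\tau_n$. Interpolating again, we find that the coefficients of $\theta\mapsto P(\tau_n\theta)$ are bounded by $c\gamma$, and so $\tau_n^j\abs{\Delta^jP(0)}\le c\gamma$ for $j<n$. This is the claim for $t=s$, and \eqref{e:diff} extends it to the other $t$.
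\end{proof}

\begin{lemma}
\label{l:round}
There is a constant $c_2$ such that the following holds for all sufficiently small $\eta$ and all $Y\ge Y_*(\eta)$. Let $\delta$ be the defect of the true trajectory during the round $(n_0,Y)$.
\begin{enumerate}[label={\rm \alph*)}, leftmargin=2em]
\item If the round starts with $\norm X_Y\le1$ and $\delta\le\eta$, then it succeeds, and it ends with $\norm X_{n,Y}\le c_2\eta$ for all $n\ge n_0$.
\item If $n_0=1$ and the round succeeds, then it ends with $\norm X_Y\le c_2(\eta+\delta)$, whatever its initial state.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider a cycle of level $n$ that starts at $s$ and is completed, and let $s'\Let s+\tau_n$. Let $M\ge\Gamma$ bound the size of the true trajectory on $[s,s']$. At the end of the cycle, the level $n$ of the state is that of $J^{\tau_n}(X_{s'}-\hat X_{s'})+\Omega_{s',s'+\tau_n}$. So Lemma~\ref{l:obs} gives
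\begin{equation}
\label{e:cycle}
\norm{X_{s+2\tau_n}}_{n,Y}\le3c_1(\eta M+\eta+\delta)+\delta .
\end{equation}

a) We show by induction on time that no failure occurs and that every cycle, of any level $n$, starts with $\norm X_{n,Y}\le1$. As long as this is so, we have $\norm{X_t}_{n,Y}\le8+c_0R_n+\delta\le\Gamma_n$ for every level $n$, active or not. During a probe of level $n$ started at $s$, the level $n$ of the state differs from the response to the probe by at most $3+\delta\le4$ in the norm $\norm\cdot_{n,Y}$. For $\ell$ of level $n$ it follows that
\[
\Bigl\lvert\ell z(t)-YR_n\varphi\Bigl(\frac{t-s}{\tau_n}\Bigr)\ell\xi_n\Bigr\rvert\le\abs\ell\,\Gamma_{n-1}Y .
\]
The error in \eqref{e:read} is at most $(c\Gamma+1)\eta Y\le Y$. For large $Y$, each $s+\tau_nI_i$ contains a reading of $\ell$ at which $\varphi=1$ and one at which $\varphi=-1$. By \eqref{e:R} they have opposite signs, so the sign test is passed. The true trajectory solves (iii). Finally, \eqref{e:cycle} with $M=\Gamma$ shows that each completed cycle ends with $\norm X_{n,Y}\le c_2\eta\le1$. This closes the induction.

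b) Let $M$ be the larger of $\Gamma$ and the size of the true trajectory over the whole round. All levels are active. During a probe of level $n$, Lemma~\ref{l:obs} gives
\[
\norm{X_t}_{n,Y}\le\Gamma+c_1(\eta M+\eta+\delta).
\]
During the following correction, $\norm{X_t}_{n,Y}$ is at most three times this bound plus $c_0+\delta$. Hence $M\le3c_1\eta M+c(1+\delta)$. If $6c_1\eta\le1$ we get $M\le c(1+\delta)$. Now apply \eqref{e:cycle} to the last cycle of each level.
\end{proof}

\subsection*{Step 4. Epochs and the policy}
A state with $\rho(X)\le T$ may call for an amplitude of order $T^\nu$. A round of that amplitude with all levels active would last a time of order $T^\nu$, which is too long. To finish in a time of order $T$, we activate the levels one by one as the amplitude decreases.

Let $T$ be a power of two and put $Y_n\Let(K_nT)^n$, where the powers of two $K_n$ are chosen below. For large $T$ we have $Y_n\ge2Y_{n-1}$. The \emph{epoch} with parameter $T$ consists of the stages $n=\nu,\nu-1,\ldots,1$, in this order. For $n\ge2$, stage $n$ consists of the rounds
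\[
(n,Y_n),\ (n,Y_n/2),\ (n,Y_n/4),\ \ldots,\ (n,2Y_{n-1}).
\]
Stage $1$ is the single round $(1,Y_1)$. Thus the amplitude is halved from each round to the next. The epoch \emph{succeeds} if its last round does.

Summing a geometric series, we see that stage $n$ lasts at most $cK_nT$ steps, with $c$ independent of the $K_k$. Let $W$ be the value of $W(s,h)$ for the whole epoch. By \eqref{e:growth} we can choose $K_\nu,K_{\nu-1},\ldots,K_1$ in turn, independently of $\eta$, so that in every epoch that starts with $\rho(X)\le T$ and has $W\le T$,
\begin{equation}
\label{e:K}
\rho(X_t)\le(2L)^{-\nu}K_nT\quad\text{up to the start of stage }n .
\end{equation}
The length of the epoch is a function of $T$ that lies between $T$ and $cT$. By \eqref{e:growth} again, there is a constant $K$ such that, for any epoch,
\begin{equation}
\label{e:G}
G\Let KT+K(W-T)_+
\end{equation}
bounds its length and the increase of $\rho(X_t)$ at all times during it.

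Now fix $\eta$ so small that Lemma~\ref{l:round} applies and $8c_2K_1\eta\le1$. Then fix a power of two $T_0\ge\max\{4,Y_*(\eta)\}$ such that $\lambda^{T_0}\le1/4$ and the epoch is defined for all $T\ge T_0$. An epoch is \emph{calm} if $W\le T$ and the true trajectory has defect at most $\eta$ in each of its rounds.

\begin{lemma}
\label{l:epoch}
Let $\rho$ and $\rho'$ be the values of $\rho(X_t)$ at the start and at the end of an epoch with parameter $T\ge T_0$.
\begin{enumerate}[label={\rm \alph*)}, leftmargin=2em]
\item If the epoch is calm and $\rho\le T$, then it succeeds.
\item If it succeeds, then $\rho'\le1+c_2K_1T(\eta+\delta)$, where $\delta$ is the defect in its last round. If it is also calm, then $\rho'\le T/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a) it suffices, by Lemma~\ref{l:round}\,a), to show inductively that each round starts with $\norm X_Y\le1$, where $Y$ is its amplitude. If level $k$ was active in the preceding round, then $\norm X_{k,Y}\le2\norm X_{k,2Y}\le2c_2\eta\le1$. Otherwise the start of stage $k$ has not been passed and $Y\ge Y_k$. Then \eqref{e:K} gives $\rho(X)\le(2L)^{-\nu}Y^{1/k}$. Since $\tau_k\le2LY^{1/k}$, this implies $\norm X_{k,Y}\le1$. Part b) follows from Lemma~\ref{l:round}\,b) and $\rho(X)\le1+Y\norm X_Y$.
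\end{proof}

Fix a power of two $\Lambda\ge2K+2$. \emph{The policy runs one epoch after another, beginning with $T=T_0$. After a success it replaces $T$ by $\max\{T/2,T_0\}$, and after a failure by $\Lambda T$.} Note that $u_t$ depends only on $y_0,\ldots,y_{t-1}$. The control alphabet will be made finite at the end of the proof.

To follow the progress of the policy, put $a_1\Let2K+2$, $a_2\Let a_1\Lambda+K+1$, and
\[
\Phi(\rho,T)\Let\begin{cases}a_1T&\text{if }\rho\le T,\\ a_2(2\rho-T)&\text{if }\rho>T.\end{cases}
\]
Primes denote values at the start of the next epoch. For a calm epoch with $T>T_0$ we have $G=KT$, and we claim that
\begin{equation}
\label{e:good}
\Phi'+G\le\Phi-T .
\end{equation}
There are three cases.
\begin{itemize}[label=$\circ$, leftmargin=*]
\item If $\rho\le T$, then $\rho'\le T'=T/2$ by Lemma~\ref{l:epoch}, so $\Phi'-\Phi=-(K+1)T$.
\item If $\rho>T$ and $\rho'\le T'$, then $\Phi'-\Phi\le(a_1\Lambda-a_2)T=-(K+1)T$.
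\item If $\rho>T$ and $\rho'>T'$, then the epoch failed, by Lemma~\ref{l:epoch}\,b). Hence $\Phi'-\Phi\le a_2(2K-\Lambda+1)T\le-a_2T$.
\end{itemize}
For an arbitrary epoch, $\Phi'\le a_1\Lambda T+2a_2(\rho+G)$ and $2a_2\rho\le\Phi+2a_2T$. So there is a constant $a_3$ with
\begin{equation}
\label{e:bad}
\Phi'+G\le\Phi-T+a_3\bigl(T+(W-T)_+\bigr).
\end{equation}

\subsection*{Step 5. Moments}
Let the noise have order $\mu>\nu p+1\ge2\nu+1$ and bias at most $\eps$. Constants denoted by $\bar c$ may depend on the policy, $\mu$ and $C_\mu$, but not on $x_0$.

\emph{Long epochs are usually calm.} Consider an epoch that starts at the stopping time $s$ with parameter $T$. Probabilities and $L^\mu$ norms $\norm\cdot_\mu$ are for the moment conditional on $\FF_s$. By Proposition~\ref{p:burk}, on a window of length $h$ starting at $s'\ge s$,
\begin{equation}
\label{e:W}
\bigl\lVert\bigl(W(s',h)-c\eps h\bigr)_+\bigr\rVert_\mu\le\bar c\sqrt h .
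\end{equation}
The controls are bounded. Hence, by \eqref{e:err}, for $t\ge s$,
\begin{equation}
\label{e:S}
S_t\le\lambda^{t-s}S_s+S_t^\circ,\qquad \norm{e_t}\le c_3S_s+e_t^\circ,\qquad \norm{S_t^\circ}_\mu+\norm{e_t^\circ}_\mu\le\bar c,
\end{equation}
with a constant $c_3$ and nonnegative $S_t^\circ$, $e_t^\circ$. Put $\beta\Let\eta/(2c_3)$, and suppose that $S_s\le\beta T$.

A round of this epoch has amplitude $Y\ge T$ and length at most $4LY$. By \eqref{e:S}, the probability that $\norm{e_t}>\eta Y$ at some time in the round is at most $\bar cY^{1-\mu}$. For each $n$, cover the round by at most $cY/\tau_n$ windows $[s',s'+4\tau_n]$ such that every subinterval $[a,b]$ of length at most $2\tau_n$ lies in one of them. By \eqref{e:omega} and $\tau_n^n\le(2L)^nY$, we then have
\[
\norm{\Omega_{a,b}}_{n,Y}\le cW(s',4\tau_n)/\tau_n .
\]
We now fix $\eps$ so small that the term $c\eps h$ in \eqref{e:W} contributes at most $\eta/2$ to this bound, and at most $T/2$ to $W$. This choice depends only on $(A,B,C,U_{\max})$. By Markov's inequality and $\tau_n\ge Y^{1/\nu}$, the defect of the round exceeds $\eta$ with probability at most
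\[
\bar cY^{1-\mu}+\bar c\sum_nY\tau_n^{-1-\mu/2}\le\bar cY^{1-\mu}+\bar cY^{1-(1+\mu/2)/\nu}\le\bar cY^{-1/\nu}.
\]
Summing over the amplitudes, which are distinct powers of two, and applying \eqref{e:W} to the whole epoch, we obtain
\begin{equation}
\label{e:calm}
\PP\bigl(S_s\le\beta T\text{ and the epoch is not calm}\bigr)\le\bar cT^{-1/\nu},\qquad\norm{(W-T)_+}_\mu\le\bar c\sqrt T .
\end{equation}

\emph{A drift inequality in $L^\mu$.} Let $a_4\Let2a_3/\beta$ and $\Psi\Let\Phi+a_4S_s$. At the end of the epoch, $S'\le S_s/2+S^\circ$ by \eqref{e:S}. If $S_s>\beta T$, the decrease $a_4S_s/2$ absorbs the term $a_3T$ in \eqref{e:bad}. Thus for $T>T_0$, \eqref{e:good} and \eqref{e:bad} give $\Psi'+G\le\Psi-T+Z$, where
\[
Z\Let a_3T\,\one\{S_s\le\beta T\text{ and the epoch is not calm}\}+a_3(W-T)_++a_4S^\circ .
\]
By \eqref{e:S} and \eqref{e:calm} there is a power of two $T_*\ge T_0$ such that $\norm Z_\mu\le T$ whenever $T>T_*$. It depends on $\mu$ and $C_\mu$, but is used only in the analysis. Since $\Psi\ge T$, Minkowski's inequality shows that for every $\FF_s$-measurable $Q\ge0$,
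\begin{equation}
\label{e:drift}
\norm{Q+G+\Psi'}_\mu\le Q+\Psi+\bar c\,\one\{T\le T_*\}.
\end{equation}
For $T\le T_*$ we have used only \eqref{e:bad}, \eqref{e:W} and \eqref{e:S}.

\emph{Excursions.} A \emph{renewal} is the time $0$, or the end of a successful epoch with $T\le2T_*$. An \emph{excursion} consists of the epochs from one renewal to the next, or of all remaining epochs if there is no next renewal. Within an excursion the parameter cannot fall from above $T_*$ to $T_*$ or less. An epoch with $T\le T_*$ either ends the excursion or multiplies $T$ by $\Lambda$. So only the first $1+\log_2T_*$ epochs of an excursion can have $T\le T_*$.

If $s$ is a renewal, let $H_s$ be $\rho(X_s)$ plus the sum of $G$ over the excursion that starts at $s$. Otherwise let $H_s\Let0$. Apply \eqref{e:drift} to the successive epochs of the excursion, stopped at its end, with $Q$ the sum of the earlier values of $G$. Monotone convergence gives
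\begin{equation}
\label{e:H}
\EE\bigl[H_s^\mu\,\big|\,\FF_s\bigr]^{1/\mu}\le\bar c\bigl(1+\rho(X_s)+S_s\bigr)\,\one\{s\text{ is a renewal}\}.
\end{equation}
At a renewal $s>0$, Lemma~\ref{l:epoch}\,b) gives
\begin{equation}
\label{e:ren}
\rho(X_s)\le\bar c\Bigl(1+\sum_{(s-cT_*)_+\le t<s}\bigl(\abs{\omega_t}+\norm{e_t}\bigr)\Bigr).
\end{equation}
The unconditional $\mu$-th moments of $\omega_t$, $e_t$ and $S_t$ are bounded in $t$, by \eqref{e:S} with $s=0$. Therefore $h_\mu\Let\sup_{s\in\Nz}\EE[H_s^\mu]<\infty$.

If $s$ is the last renewal not later than $t$, then $\rho(X_t)\le H_s$ and $\max\{1,t-s\}\le H_s$, by the defining property of \eqref{e:G}. Consequently
\[
\EE\bigl[\rho(X_t)^{\nu p}\bigr]\le\sum_{s=0}^t\EE\Bigl[H_s^{\nu p}\,\one\bigl\{H_s\ge\max\{1,t-s\}\bigr\}\Bigr]\le h_\mu\Bigl(1+\sum_{k\ge1}k^{\nu p-\mu}\Bigr).
\]
The series converges because $\mu>\nu p+1$. Since $\norm{x_t}\le c(1+\rho(X_t))^\nu+cS_t$, the $p$-th moments of the state are bounded.

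Finally, round $u_t$ to a finite subset of the ball of radius $U_{\max}$, so finely that $Bu_t$ changes by at most $\eps/2$. The change is $\FF_t$-measurable and can be counted as part of $w_t$. The rounded policy thus has the stated property with $\eps/2$ in place of $\eps$.\hfill$\square$

\section{Proofs of Theorem \ref{t:sharp} and Corollary \ref{c:det}}

Part a) of Theorem~\ref{t:sharp} is standard. Part b) adapts a type of counterexample used in \cite{PR99}. Part c) is a finite-memory version of the known instability of relay loops of relative degree three, see \cite{JRA99}.

\medskip
\emph{Proof of Theorem \ref{t:sharp}.}
a) Let $\ell$ be a left eigenvector of $A$ with eigenvalue $\zeta$. If $\abs\zeta>1$, then
\[
\EE\bigl[\abs{\ell x_{t+1}}\,\big|\,x_0,\ldots,x_t\bigr]\ge\abs\zeta\abs{\ell x_t}-c .
\]
So $\EE[\abs{\ell x_t}\mid x_1]$ grows exponentially on the event $\abs{\ell x_1}>c/(\abs\zeta-1)$, which has positive probability. If $\abs\zeta=1$ and $\ell B=0$, the variance of $\ell x_t$ grows linearly. If $(A,C)$ is not detectable, let $P$ be the orthogonal projection onto the unobservable subspace. The outputs, and hence the controls, are functions of the vectors $(I-P)w_k$, which are independent of the vectors $Pw_k$. Therefore $\EE[\norm{x_t}^2]\ge\sum_{k<t}\norm{A^kP}^2\ge t$.

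b) Put $\mu\Let\nu p+1$, and take a unit vector $\xi\in V$ with $(J-I)^{\nu-1}\xi\ne0$. For $k\ge1$ we have $\norm{A^{k-1}\xi}\ge k^{\nu-1}/c$ and $\sum_{i<k}\norm{A^iB}\le ck^\nu$. Let $w_0\Let0$. For $t=2^j-k$ with $j\ge 1$ and $1\le k\le2^{j-1}$, let $w_t$ equal each of $\pm Rk\xi$ with probability $k^{-\mu}/4$, and $0$ otherwise. Then $\EE[\norm{w_t}^\mu]\le R^\mu$.

Fix $j$. The events that $w_{2^j-k}$ is the last nonzero noise before time $2^j$ are disjoint, and have probabilities at least $k^{-\mu}/c$. Condition on such an event and on the earlier noise. The two equally likely signs of $w_{2^j-k}$ lead to values of $x_{2^j}$ at a distance of at least
\[
2Rk\norm{A^{k-1}\xi}-2U_{\max}\sum_{i<k}\norm{A^iB}\ge2k^\nu,
\]
provided that $R$ is large. One of these values has norm at least $k^\nu$. Hence $\EE[\norm{x_{2^j}}^p]\ge c^{-1}\sum_{k\le2^{j-1}}k^{-1}$, which tends to infinity with $j$.

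c) The plant is $z_{t+1}=z_t+z_t'$, $z_{t+1}'=z_t'+z_t''$, $z_{t+1}''=z_t''+u_t$, with $y_t=\sgn z_t$. While $y$ is constant, the controls of a finite-state controller are eventually periodic, with bounded period and transient. So there is $b>0$ such that, during any run of constant $y$, the sum of the first $k$ controls is within $b$ of $k\bar u$, where $\bar u$ is the mean over the period.

Suppose that at some time, labeled $0$, we have $y_0=1$, $z_0'\ge0$ and $z_0''=a\ge8b$. Up to and including the next change of sign,
\[
z_k\ge z_0+(a-b)\binom k2+\bar u\binom k3 .
\]
If $\bar u\ge0$, the sign never changes and $z_k\to\infty$. If $\bar u<0$, the sign changes at some first time $k$. Then $z_k<z_0$, whence $(k-2)\abs{\bar u}>3(a-b)$. So $z_{k-1}''$ and $z_k''$ are at most $-2a+4b\le-3a/2$. Also $z_{k-1}'=z_k-z_{k-1}<0$, and hence $z_k'<0$. We are now in the mirror image of the initial situation, with $a$ multiplied by at least $3/2$, and the same argument applies. The trajectory from $(0,0,8b)$ is therefore unbounded.\hfill$\square$

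\medskip
\emph{Proof of Corollary \ref{c:det}.}
Take $\mu=2\nu+2$ and $C_\mu=0$ in Step 5, so that $T_*$ is known to the controller. For $j=0,1,\ldots$, start the unrounded policy afresh with all controls multiplied by $2^{-j}$, and run it until its first renewal after the start. During run $j$ the scaled state $2^jx_t$ produces the same outputs as $x_t$ and obeys the closed loop analyzed above.

Let $S^{(j)}$ be the norm of the stable part of the scaled state at the start of run $j$. Each run is finite by \eqref{e:H}. Since $\lambda^{T_0}\le1/4$, we have $S^{(j+1)}\le S^{(j)}/2+c$, so the $S^{(j)}$ are bounded. By \eqref{e:err} and \eqref{e:ren}, the scaled initial states of the runs are bounded. By \eqref{e:H}, so are the scaled states during the runs. Thus $x_t\to0$.

For the saturated plant, apply a stabilizing linear observer-based controller, started at zero, until an input or an output first reaches its saturation level. From then on use the policy just constructed, with $U_{\max}=1$. The state tends to zero whether or not the switch occurs. For small $x_0$ it never occurs, and $\sup_t\norm{x_t}\le c\norm{x_0}$.\hfill$\square$

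\section{Example}

The plant simulated in \cite{CHRL11} is a planar rotation by $\pi/3$ with one input. It has $\nu=1$. By Theorem~\ref{t:main}, the sign of one coordinate and any $U_{\max}>0$ suffice for mean-square boundedness under unbiased noise of any order greater than $3$.

Now place a triple integrator in parallel with it, sharing the input and the comparator:
\[
A=\begin{pmatrix}1&1&0&0&0\\0&1&1&0&0\\0&0&1&0&0\\0&0&0&\cos\frac\pi3&-\sin\frac\pi3\\0&0&0&\sin\frac\pi3&\cos\frac\pi3\end{pmatrix},\qquad
B=\begin{pmatrix}0\\0\\1\\1\\0\end{pmatrix},\qquad
C=\begin{pmatrix}1&0&0&1&0\end{pmatrix}.
\]
Here $\nu=3$, the spaces $E_1,E_2,E_3$ have dimensions $2,0,1$, and we may take $\LL_1=\{C,CO,CO^2\}$. All three functionals have level $3$. At amplitude $Y$ the integrator chain is probed and corrected in cycles whose length has order $Y^{1/3}$. The oscillator is estimated from the resulting changes of sign, and is corrected over a time of order $Y$. Unbiased noise of any order greater than $7$ leaves the state mean-square bounded. Some noise of order $7$ defeats every bounded controller, including those that measure all five states.

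The constants in the construction are large. We have made no attempt to optimize them or the resulting bound on the variance.

\end{document}
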